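# Top-Down Orderings for Small Hub Labels: Exact in Less Space, Approximate in Less Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abraham, Delling, Goldberg, and Werneck compute their two greedy orderings for hierarchical hub labeling, TDc and TDwc, in $O(nm+n^2\log n)$ time and $\Theta(n^2)$ space on graphs with unique shortest paths. In the same setting, we improve these bounds when the maximum size $M$ of the resulting labels is small. Both orderings can be computed exactly, in the same expected time, in $O(m+n^{1+\delta}M^2)$ space for any fixed $\delta>0$. If each choice of TDc need only be within a factor $1-\varepsilon$ of the best, a randomized algorithm finds an ordering and its labels in $\tilde O(\varepsilon^{-4}nM^2)$ time on bounded-degree graphs, and in $\tilde O(mM^2+\varepsilon^{-4}m\sqrt n\,M)$ time in general. Under the Orthogonal Vectors hypothesis, neither exact TDc nor approximate TDwc can run in truly subquadratic time, even on sparse graphs with small labels.

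## 1 Introduction

Preprocessing can make distance queries in a large graph much faster than a graph search. In *hub labeling* [8, 12], each vertex stores its distances to and from a few hubs, chosen so that the two ends of any shortest path share a hub on that path. The smallest such labeling of an $n$-vertex graph can be approximated within a factor $O(\log n)$ [8] in $O(n^3\log n)$ time [10], which is too slow for large inputs.

Practical methods use *hierarchical* labelings, introduced by Abraham et al. [2]. These are determined by a vertex ordering, and their size depends heavily on it. Abraham et al. proposed two top-down rules for choosing the ordering. TDc repeatedly picks the vertex that lies on the most uncovered shortest paths. TDwc divides this count by the number of label entries the choice would create. Their Theorem 2 implements both rules at the cost of $\Theta(n)$ runs of Dijkstra's algorithm and $\Theta(n^2)$ space. The space bound confined their experiments with the full algorithm to a few hundred thousand vertices.

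Later work attacked this bottleneck in several ways. The pruned labeling algorithm of Akiba et al. [3] builds labels quickly once an ordering is given. Delling et al. [9] imitate the greedy ordering using a sample of shortest path trees. This works well in practice, but we know of no guarantee on the choices it makes. Yoshida [16] approximates the greedy process by sampling vertex pairs, with an additive error of order $\varepsilon n^2$; at most $1/\varepsilon$ of the $n$ choices can cover that many paths. Babenko et al. [5] proved that both rules are $O(\sqrt n\log n)$-approximations. To our knowledge, the bounds of [2] have remained the best for guaranteeing a greedy, or nearly greedy, choice at every step.

We give three results for graphs with $m$ arcs and, as in [2], unique shortest paths. Throughout, $M$ is the maximum label size of the labeling produced.

First, both rules can be followed *exactly* in $O(nm+n^2\log n)$ expected time and $O(\min\{n^2,\ m+n^{1+\delta}M^2\})$ space, for any fixed $\delta>0$ (Theorem 1). For sparse graphs this is truly subquadratic space whenever $M\le n^{1/2-\Omega(1)}$.

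Second, a relaxed TDc can be run much faster (Theorem 2). With high probability, *each* of its $n$ choices covers at least $1-\varepsilon$ times as many paths as the best available choice. For fixed $\varepsilon$ and bounded degree it takes $\tilde O(nM^2)$ time. Up to logarithms, this is the bound for pruned labeling with the ordering given in advance. For arbitrary degrees it takes $\tilde O(mM^2+m\sqrt n\,M)$ time.

Third, under the Orthogonal Vectors hypothesis, this theorem extends neither to exact TDc nor to approximate TDwc (Theorem 3).

Our algorithms use the pre-hubs of Angelidakis et al. [4], an edge-count estimator of Klusowski and Wu [13], and the nearly independent sets of Blelloch et al. [7]. We prove the forms of these tools that we need.

Section 2 fixes notation, and Section 3 gives the exact algorithm. Section 4 shows how to order vertices from samples, and Section 5 computes the samples and the labels. Section 6 proves the lower bounds, and Section 7 concludes.

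## 2 Preliminaries

Let $G=(V,E)$ be a simple directed graph with positive arc lengths and no isolated vertices, so $n\le 2m$. Let $\Delta$ be its largest in- or out-degree. Whenever $t$ is reachable from $s$, including when $s=t$, we assume there is a unique shortest path $P_{st}$. Other pairs are ignored. Space is counted in words, and a distance fits in $O(1)$ words. Dijkstra's algorithm takes $O(D)$ time, where $D=m+n\log n$ [11]. The notation $\tilde O$ hides powers of $\log n$, and *with high probability* means with probability $1-n^{-a}$ for any desired constant $a$.

A *hub labeling* gives each vertex $v$ two sets of hubs, $L_f(v)$ and $L_b(v)$, such that $L_f(s)\cap L_b(t)$ meets $P_{st}$ for all $s,t$. Forward hubs are stored with their distances from $v$, and backward hubs with their distances to $v$. A *query* minimizes $\mathrm{dist}(s,u)+\mathrm{dist}(u,t)$ over the common hubs $u$, in time linear in the two label sizes.

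A top-down algorithm *picks* the vertices one at a time. A shortest path is *uncovered* if it contains no picked vertex. Subpaths of uncovered paths are uncovered, so the uncovered paths starting at $v$ form a tree $T_v$, and those ending at $v$ form a tree $I_v$. Picking $v$ adds it to $L_f(s)$ for all $s\in I_v$ and to $L_b(t)$ for all $t\in T_v$. In particular, the first vertex picked on $P_{st}$ enters both $L_f(s)$ and $L_b(t)$. The final result is the *canonical labeling* $\mathcal L$ of the ordering [2]. We write $|\mathcal L|$ for its total size and $M$ for its maximum label size.

Let $c(v)$ be the number of uncovered paths that contain $v$. The *score* of an unpicked vertex $v$ is $c(v)$ for TDc and $c(v)/(|I_v|+|T_v|)$ for TDwc. An ordering is *$\varepsilon$-greedy* if every vertex, when picked, has at least $1-\varepsilon$ times the maximum score. It is *exact* if this holds with $\varepsilon=0$.

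Among all hub labelings of $G$, hierarchical or not, let $\mathrm{OPT}$ be the least total size and $h$ the least maximum label size. Then
$$h\le M\qquad\text{and}\qquad 2n\le \mathrm{OPT}\le|\mathcal L|\le 2nM.$$
Our algorithms do not need to know any of these values. In a rooted tree, we count a vertex as its own ancestor and descendant.

## 3 Exact Orderings

The implementation in [2] stores every tree $T_s$ in full. We store only a few marked vertices of each tree and recover the parts between them when needed, using an auxiliary labeling. Fix an integer $\gamma$ with $2\le\gamma\le n$, and let $\lambda=\lceil\log_\gamma n\rceil$.

**Marking.** In a rooted tree with marked vertices, let $R(v)$ be the set of descendants $x$ of $v$ such that the tree path from $v$ to $x$, ends included, has no mark. We use a standard tree partition.

**Lemma 1.** *Given a rooted tree with nonnegative vertex weights of total $w$, and a real $k>0$, we can mark in linear time the root and at most $w/k$ other vertices so that every $R(v)$ has weight less than $k$.*

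*Proof.* Proceed bottom-up. Mark a nonroot vertex $x$ if the set consisting of $x$ and all $R(y)$, for children $y$ of $x$, has weight at least $k$. If $x$ stays unmarked, this set is $R(x)$. If it is marked, $R(x)$ is empty. The sets that cause marks are disjoint. □

**An Auxiliary Labeling.** Angelidakis et al. [4] obtain *pre-hubs* from a linear program and turn them into hubs with a random permutation. We keep their rounding but find the pre-hubs by counting, which needs little space.

**Lemma 2.** *A hub labeling with maximum label size $O(\gamma^2\lambda h\log n)$ can be computed in $O(\lambda nD)$ expected time and $O(m+n\min\{n,\gamma^2\lambda h\log n\})$ space.*

*Proof.* All shortest path trees in this proof are full trees, computed one at a time and then discarded. We grow sets $Q_f(v)$ and $Q_b(v)$, initially $\{v\}$. We keep them closed under lowest common ancestors in the out-tree and the in-tree of $v$, respectively. Each set is then at most twice as large as the set of all vertices explicitly inserted into it. Call $(s,t)$ *settled* if $P_{st}$ contains some $y\in Q_b(t)$ and some $x\in Q_f(s)$, with $y$ no later than $x$.

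*Testing pairs.* Given the out-tree of $s$, we can test a pair $(s,t)$ in $O(\log n)$ expected time, as follows. One traversal finds, for every $t$, the last member $x$ of $Q_f(s)$ on $P_{st}$. It also provides depth-first numbers, which decide in constant time whether a vertex lies on $P_{st}$. It remains to find the first member $y$ of $Q_b(t)$ on $P_{st}$ and compare the depths of $x$ and $y$.

The in-tree of $t$ induces a tree on $Q_b(t)$, in which the members on $P_{st}$ are exactly the ancestors of $y$. By closure, the paths from different children of a member $u$ enter $u$ by different arcs. We store a centroid decomposition of this induced tree, with these arcs in hash tables. If the current centroid $u$ is not on $P_{st}$, then $y$ is outside the subtree of $u$. Otherwise, $y$ is either $u$ or a descendant of the child whose path enters $u$ by the same arc as $P_{st}$. In both cases the search continues in at most one component. It visits $O(\log n)$ centroids, and $y$ is the visited centroid that comes first on $P_{st}$.

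This structure takes $O(|Q_b(t)|)$ space and is built in $O(D)$ expected time. Symmetric structures let us test pairs given the in-tree of $t$.

*Growing the sets.* We work in rounds with a budget $b$, initially 1. Suppose $F>0$ pairs are unsettled at the start of a round, and $F_s$ of them have source $s$. For each $s$ with $F_s>0$, give the targets of these pairs weight 1 in the out-tree of $s$, and all other vertices weight 0. Apply Lemma 1 with $k=F_s/b$. Do the same for the in-trees. At the end of the round, insert the marks into the corresponding sets, rebuild the search structures, and count the unsettled pairs. If more than $F/\gamma$ remain, multiply $b$ by $\gamma$. A round takes $O(nD)$ expected time.

Fix a labeling with maximum label size $h$. For an unsettled pair $(s,t)$, let $u\in P_{st}$ be a common hub in that labeling. The pair becomes settled if the out-tree of $s$ has a mark on $P_{ut}$ and the in-tree of $t$ has a mark on $P_{su}$. The first condition fails only if $t\in R(u)$. Since $s$ has at most $h$ forward hubs, this happens for at most $hF_s/b$ pairs with source $s$. By symmetry, at most $2hF/b$ pairs remain unsettled.

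Thus $b$ is increased only while $b<2\gamma h$, and it stays below $2\gamma^2h$. There are $O(\lambda)$ rounds that increase $b$. There are also $O(\lambda)$ other rounds, since initially $F\le n^2$. At the end every pair is settled, and the largest set has size $Q=O(\gamma^2\lambda h)$.

*Rounding.* Draw a random permutation of $V$. Put $u$ in the forward label of $s$ if, for some $x\in Q_f(s)$, it lies on $P_{sx}$ and precedes all other vertices of $P_{ux}$ in the permutation. Define backward labels symmetrically. If $y$ and $x$ settle $(s,t)$, then the vertex of $P_{yx}$ that is first in the permutation belongs to both labels. Hence this is a hub labeling.

One bottom-up pass over the out-tree finds the label of $s$. For each $u$, it computes the maximum, over descendants $x\in Q_f(s)$, of the minimum permutation position on $P_{ux}$. Then $u$ is a hub exactly when this value is its own position.

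For fixed $s$ and $x$, the number of hubs contributed is the number of prefix minima of a random permutation. This is a sum of independent indicators, and the sum has mean at most $1+\ln n$. By Chernoff and union bounds, all labels have size $O(Q\log n)$ with probability at least $1/2$. We restart the rounding as soon as a label exceeds this bound. □

Let $q$ be the larger of $\log n$ and the maximum label size of this auxiliary labeling. We can now compute any distance in $O(q)$ time.

**Compressed Trees.** We maintain $c(v)$, $|T_v|$, and $|I_v|$ for all $v$. They are initialized in $O(nD)$ time by summing subtree sizes, one tree at a time. Each iteration finds a vertex $v$ of maximum score and computes $I_v$ and $T_v$ by Dijkstra's algorithm.

For $s\in I_v$, let $\delta_s$ be the number of descendants of $v$ in $T_s$. Picking $v$ decreases $|T_s|$ by $\delta_s$. The newly covered paths that visit a vertex $w\ne v$ before $v$ are those that start at a descendant of $w$ in $I_v$. Their number is therefore the sum of $\delta_s$ over these descendants, as in [2, Lemma 2]. The sizes $|I_t|$ and the paths that visit $w$ after $v$ are handled symmetrically, and $c(v)$ becomes zero. So, given the values $\delta_s$ and their counterparts for in-trees, an iteration takes $O(D)$ time.

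To *compress* $T_s$ with parameter $k$, give each vertex $x$ weight $1+\mathrm{outdeg}(x)$ and apply Lemma 1. Store the marked vertices in a sorted array, together with the tree they induce. Each marked vertex also has a counter, equal to the number of vertices of $T_s$ for which it is the nearest marked ancestor. This takes $O(\min\{n,1+(m+n)/k\})$ space. In-trees are compressed in the same way, using in-degrees. Since the trees only lose subtrees, the weight bound of Lemma 1 remains valid as vertices are picked.

**Lemma 3.** *Given $I_v$, we can compute $\delta_s$ and update the compressed $T_s$ in $O(kq+\log n)$ time for each $s\in I_v$, plus constant amortized time per marked vertex deleted.*

*Proof.* If $v$ is marked in $T_s$, delete its subtree from the compressed tree and add up the deleted counters.

Otherwise, explore $T_s$ downward from $v$. By uniqueness of shortest paths, an arc $(y,x)$ with $y\in T_s$ belongs to $T_s$ exactly when $x$ has not been picked earlier and $\mathrm{dist}(s,x)=\mathrm{dist}(s,y)+\ell(y,x)$, where $\ell$ is the arc length. This test takes $O(q)$ time. On reaching a marked vertex, delete its compressed subtree and add up its counters without exploring further. The explored unmarked vertices form $R(v)$, so fewer than $k$ arcs are tested. The value $\delta_s$ is $|R(v)|$ plus the sum of the deleted counters.

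Finally, subtract $|R(v)|$ from the counter of the nearest marked ancestor of $v$. To find it, we process the sources $s$ in a depth-first traversal of $I_v$. When the traversal visits $s$, its stack holds $P_{sv}$, with $v$ at the bottom. Read the stack from the bottom until a vertex marked in $T_s$ appears. Every weight is at least 1, so fewer than $k$ unmarked vertices are read, each in $O(\log n)$ time. □

**Theorem 1.** *Let $G$ have unique shortest paths. Exact TDc and TDwc orderings, with their canonical labelings, can be computed in $O(\lambda nD)$ expected time and*
$$O\big(\min\{n^2,\ m+\gamma^3\lambda\,h\,|\mathcal L|\log n\}\big)$$
*space. In particular, they can be computed*

*(a) in $O(nD)$ expected time and $O(m+n^\delta h|\mathcal L|)$ space, for any fixed $\delta>0$;*

*(b) in $O(nD\log n)$ expected time and $O(m+h|\mathcal L|\log^2 n)$ space.*

*Proof.* First apply Lemma 2. Keep a parameter $B$, initially 1, and compress all trees with $k=(m+n)/(qB)$. Before each iteration, if more than $2nB$ label entries have been created, multiply $B$ by $\gamma$ and rebuild the compressed trees one at a time. A rebuild takes $O(nD)$ time, which also pays for the later deletion of its marked vertices.

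Since $|\mathcal L|\le 2n^2$, the parameter takes $O(\lambda)$ values. An iteration creates at most $2n$ entries, so at most $4nB$ entries are created while the value is $B$. Each entry corresponds to one update in Lemma 3, and these updates cost
$$O(nB\cdot kq+n^2\log n)=O(nD)$$
in total. This proves the time bound.

We always have $B\le\gamma|\mathcal L|/(2n)$. The compressed trees therefore occupy $O(\min\{n^2,\gamma q|\mathcal L|\})$ space. The auxiliary labeling and the output also fit within the stated bound. For (a), assume $\delta\le1$ and take $\gamma=\lceil n^{\delta/4}\rceil$. For (b), take $\gamma=2$. □

Since $h|\mathcal L|\le 2nM^2$, part (a) gives the bound in the introduction. All scores are maintained exactly, so with the same tie-breaking the output is identical to that of [2].

## 4 Approximate Orderings

We now turn to $\varepsilon$-greedy orderings for TDc, with $0<\varepsilon<1$. Scores are integers of size at most $n^2$, so we may assume $\varepsilon\ge 1/(2n^2)$. Let $\eta=\varepsilon/10$. The algorithm maintains a bound $C$ such that $c(v)\le C$ for all $v$.

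**Sampling.** The next two lemmas show that sampling trees at a rate of about $1/\sqrt C$ is both cheap and accurate. The first is a form of the density bound used in [5].

**Lemma 4.** *If $c(v)\le C$ for all $v$, then at most $\sqrt C\cdot\mathrm{OPT}/2$ paths are uncovered.*

*Proof.* Take a labeling of size $\mathrm{OPT}$, and suppose $u$ occurs in $a_u$ forward and $b_u$ backward labels. Charge each uncovered path to a common hub of its ends that lies on it. Then $u$ is charged at most
$$\min\{C,a_ub_u\}\le\sqrt{Ca_ub_u}\le\sqrt C\,(a_u+b_u)/2$$
times. Sum over $u$. □

Sampling out-trees alone would not be accurate at this rate, because a single source may account for most of $c(v)$. We sample in both directions and give a negative correction to paths seen twice. This is a bipartite form of an estimator of Klusowski and Wu [13].

Let $X$ and $Y$ be independent sets, each containing every vertex independently with probability $p$. Writing $[\cdot]$ for an indicator, define
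$$\omega(P_{st})=\frac{[s\in X]}{p}+\frac{[t\in Y]}{p}-\frac{[s\in X]\,[t\in Y]}{p^2}.$$

**Lemma 5.** *For any fixed set $F$ of shortest paths, $\sum_{P\in F}\omega(P)$ has mean $|F|$ and variance at most $|F|/p^2$.*

*Proof.* Let $\xi_s=1-[s\in X]/p$ and $\zeta_t=1-[t\in Y]/p$. These $2n$ variables are independent, with mean zero and variance at most $1/p$. We have $\omega(P_{st})=1-\xi_s\zeta_t$. The products $\xi_s\zeta_t$ have mean zero and variance at most $1/p^2$. They are uncorrelated, because $\mathbf E[\xi_s\xi_{s'}]\,\mathbf E[\zeta_t\zeta_{t'}]=0$ unless $s=s'$ and $t=t'$. □

Set $p=\min\{1,2/(\eta\sqrt C)\}$. If $|F|\le C$, Chebyshev's inequality shows that the error exceeds $\eta C$ with probability at most $1/4$. (If $p=1$, there is no error.) An *estimate* of $|F|$ is the median over $O(\log n)$ fresh samples $(X,Y)$. It is within $\eta C$ of $|F|$ with high probability.

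**Selecting Vertices.** Lemma 5 does not apply once $F$ depends on choices made from the same sample, and we cannot afford a new sample for each of the $n$ choices. We therefore pick vertices in a few large batches. Such batching is familiar from parallel set cover [6]. Our selection rule and its analysis follow Blelloch et al. [7], adapted to tolerate errors in the counts.

Start with $C=n^2$ and proceed in *phases* until all vertices are picked. A phase begins with the set $W$ of all unpicked vertices as *candidates*, and repeats the following *round*.

1. Estimate $c(v)$ for every $v\in W$. Remove from $W$ the vertices whose estimate is below $(1-2\eta)C$. If $W$ is empty, replace $C$ by $(1-\eta)C$ and end the phase.
2. Give the candidates independent uniform keys in $[0,1]$. An uncovered path that meets $W$ is *owned* by its candidate of smallest key. Using fresh samples, estimate the number $o(v)$ of paths owned by each candidate $v$.
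3. In increasing order of key, pick the candidates whose estimate of $o(v)$ is at least $(1-9\eta)C$, and remove them from $W$.

Only the order of the keys matters, so a random permutation suffices. For the analysis, the *ideal* algorithm is the same, except that an estimate with error greater than $\eta C$ is replaced by the true value.

**Lemma 6.** *The ideal algorithm maintains $c(v)\le C$ for all $v$ and produces an $\varepsilon$-greedy TDc ordering. With high probability it takes $O(\varepsilon^{-3}\log^2 n)$ rounds.*

*Proof.* A vertex removed in Step 1 has $c(v)<(1-\eta)C$, and counts never increase. Hence $C$ remains an upper bound when a phase ends. When $v$ is picked, all paths it owns are still uncovered. Its score is then at least $o(v)\ge(1-10\eta)C=(1-\varepsilon)C$, so the ordering is $\varepsilon$-greedy. An unpicked vertex has $c(v)\ge1$, so there are $O(\eta^{-1}\log n)$ phases.

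Condition on the state after Step 1 of a round, with $W\neq\emptyset$. Every candidate has $(1-3\eta)C\le c(v)\le C$. Let $d(P)$ be the number of candidates on a path $P$. For each candidate $v$, sort the uncovered paths through $v$ by nonincreasing $d(P)$, and call the first $\lceil\eta c(v)\rceil$ of them *crowded* for $v$. We claim that if $P$ is crowded for $v$, then
$$\Pr[v\text{ owns }P\text{ and is picked}]\ge\frac{\eta}{2d(P)}.\tag{1}$$

With probability $\eta/d(P)$, the key of $v$ is at most $\eta/d(P)$. Condition on this event. By a union bound, each uncovered path $P'$ through $v$ with $d(P')\le d(P)$ has another owner with probability at most $\eta$. By Markov's inequality, more than $4\eta C$ of these paths have another owner with probability at most $1/4$. So with probability at least $3/4-\eta\ge1/2$, the vertex $v$ owns $P$ and loses at most $4\eta C$ of these paths. Since $P$ is crowded, fewer than $\eta C$ uncovered paths through $v$ have $d(P')>d(P)$. In this case $o(v)\ge(1-8\eta)C$, and $v$ is picked. This proves (1).

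Covering $P$ decreases $\sum_{u\in W}c(u)$ by $d(P)$, and each path has at most one owner. Summing (1) over candidates and their crowded paths, the expected decrease is at least
$$\sum_{v\in W}\eta c(v)\cdot\frac\eta2\ \ge\ \frac{\eta^2C|W|}{3}.$$

Now consider the potential
$$\Phi=\sum_{v\in W}\max\{0,\ c(v)-(1-4\eta)C\},$$
measured after Step 1. Each term lies between $\eta C$ and $4\eta C$. If $c(v)$ drops by $j\le C$, its term drops by at least $\min\{j,\eta C\}\ge\eta j$. Removing candidates cannot increase $\Phi$. The expected decrease in a round is therefore at least $\eta^3C|W|/3\ge\eta^2\Phi/12$.

Initially $\Phi\le4\eta Cn$, and $\Phi\ge\eta C$ as long as candidates remain. Hence the phase continues beyond round $i+1$ with probability at most $4n(1-\eta^2/12)^i$. With high probability, every phase has $O(\eta^{-2}\log n)$ rounds. □

In the ideal algorithm, each set whose size is estimated has at most $C$ paths and is fixed before its samples are drawn. A round makes at most $2n$ estimates. By Lemma 6 and a union bound, with high probability no estimate is ever replaced, and the real and ideal executions coincide.

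The relaxation preserves the approximation bound of [5]. Suppose $v$ is picked when $U$ paths are uncovered. Lemma 4 gives $U\le\sqrt{c(v)/(1-\varepsilon)}\cdot\mathrm{OPT}/2$. The number of entries created is at most
$$2\min\{n,c(v)\}\le2\sqrt{n\,c(v)}\le\sqrt{\frac{n}{1-\varepsilon}}\cdot\mathrm{OPT}\cdot\frac{c(v)}{U}.$$
The ratios $c(v)/U$ sum to $O(\log n)$, so $|\mathcal L|=O(\sqrt n\log n)\cdot\mathrm{OPT}$ for $\varepsilon\le1/2$. We do not claim that $|\mathcal L|$ is within a factor $1+O(\varepsilon)$ of the size obtained by exact TDc.

## 5 Computing the Labels

It remains to compute the estimates and the labels. For both we use the pruned search of Akiba et al. [3], which was first combined with tree sampling in [9]. Labels are kept sorted in the order in which their hubs were picked.

**Lemma 7.** *Given the current labels and an unpicked vertex $s$, we can compute $T_s$ in time*
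$$O\Big((M+\log n)\sum_{x\in T_s}(1+\mathrm{outdeg}(x))\Big).$$
*The symmetric bound holds for $I_s$.*

*Proof.* Run Dijkstra's algorithm from $s$. When $x$ is extracted, run an $s$–$x$ query on the current labels, with answer $\infty$ if there is no common hub. If the answer is at most the tentative distance of $x$, discard $x$ without scanning its arcs.

If $P_{sx}$ is covered, the answer is $\mathrm{dist}(s,x)$, so $x$ is never scanned. If $P_{sx}$ is uncovered, no common hub lies on it, and the answer exceeds $\mathrm{dist}(s,x)$ by uniqueness. By induction along $P_{sx}$, all its vertices are then extracted with correct distances and scanned. Thus exactly the vertices of $T_s$ are scanned. Each scanned arc causes at most one query and $O(1)$ heap operations. □

To evaluate a sample $(X,Y)$, compute $T_s$ for each unpicked $s\in X$, and give each $t\in T_s$ the weight $1/p-[t\in Y]/p^2$. Then compute $I_t$ for each unpicked $t\in Y$, and give each of its vertices the weight $1/p$. Every tree vertex represents an uncovered path, and the weights given to a path $P$ add up to $\omega(P)$.

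In Step 1, each tree contributes to $v$ the total weight of the subtree of $v$. In Step 2, we traverse each tree from the root, keeping track of the candidate of smallest key on the current path, and credit each weight to that candidate if there is one. Both computations take time linear in the size of the tree, which can then be discarded.

**Theorem 2.** *Let $G$ have unique shortest paths, and let $0<\varepsilon<1$. With high probability, the algorithm returns an $\varepsilon$-greedy TDc ordering and its canonical labeling $\mathcal L$ in*
$$\tilde O\big(mM^2+\varepsilon^{-4}M\min\{\Delta\cdot\mathrm{OPT},\ m\sqrt n\}\big)$$
*time and $O(m+n\log n+|\mathcal L|)$ space. For bounded degree, the time is $\tilde O(\varepsilon^{-4}nM^2)$.*

*Alternatively, the ordering alone can be found with high probability in $O(m+n\log n)$ space and $\tilde O(\varepsilon^{-3}nm)$ time, whatever the label sizes.*

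*Proof.* It suffices to analyze the ideal execution. When $v$ is picked, we compute $I_v$ and $T_v$ by Lemma 7 and then extend the labels. A vertex $x$ belongs to at most $2M$ of these trees, since each adds an entry to a label of $x$. Their total cost is $O(mM(M+\log n))$.

Let $Z=\min\{\Delta\cdot\mathrm{OPT},m\sqrt n\}$, and note that $Z\ge m$. For one sample, the expected number of vertices and arcs scanned in out-trees is
$$p\sum_x(1+\mathrm{outdeg}(x))\,|I_x|.$$
We bound this in two ways. The sum $\sum_x|I_x|$ counts the uncovered paths, so Lemma 4 gives the bound $(1+\Delta)\mathrm{OPT}/\eta$. Also, $|I_x|\le\min\{n,C\}\le\sqrt{nC}$, which gives the bound $2(m+n)\sqrt n/\eta$. The expectation is therefore $O(Z/\varepsilon)$.

The roots are sampled independently, and each contributes at most $m+n=O(Z)$. By a Chernoff bound, the total is $O(\varepsilon^{-1}Z\log n)$ with high probability. The same holds for in-trees. By Lemma 6 there are $O(\varepsilon^{-3}\log^3n)$ samples, and Lemma 7 now gives the time bound. For bounded degree, use $m=O(n)$ and $\mathrm{OPT}\le2nM$.

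Apart from the graph and the labels, we store $O(1)$ trees at a time and $O(\log n)$ values per vertex. For the last statement, omit the labels and obtain each sampled tree by an ordinary Dijkstra search, cutting the resulting tree at picked vertices. Each sample then costs $O(nD)$ time. □

## 6 Lower Bounds

In the *Orthogonal Vectors* (OV) problem, we are given lists $A$ and $B$ of $N$ vectors in $\{0,1\}^d$ and must decide whether some $a\in A$ and $b\in B$ are orthogonal. The OV hypothesis states that for no $\delta>0$ can a bounded-error algorithm do this in $N^{2-\delta}d^{O(1)}$ time. It follows from the randomized Strong Exponential Time Hypothesis [15].

Encoding coordinates as alternative routes is standard in lower bounds for diameter and centrality [14, 1]. Here we must also control the entire greedy execution, so that the labels stay small.

**Theorem 3.** *Assume the OV hypothesis, and fix $\delta>0$ and $0\le\varepsilon<1$. On acyclic graphs with unique shortest paths, no bounded-error algorithm computes*

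*(a) an exact TDc ordering in $n^{2-\delta}(\Delta M)^{O(1)}$ time, or*

*(b) an $\varepsilon$-greedy TDwc ordering in $m^{2-\delta}M^{O(1)}$ time.*

*This holds even if $M$ is the largest label size over all valid outputs.*

*Proof.* We may assume that $\delta\le1$ and $N$ is large. We may also assume $2\le d\le\sqrt N$, since for larger $d$ exhaustive search takes $d^{O(1)}$ time.

(a) By repeating vectors, make $N$ a power of two and make every vector of $A$ occur at least twice. The number of orthogonal pairs is then zero or at least two.

Create a vertex for each list entry, and *centers* $z_0,\dots,z_d$. For each $i$, add a complete binary tree with root $z_i$ and leaf set $A$, directed toward the root. Add another with root $z_i$ and leaf set $B$, directed away from the root. Their remaining vertices, called *inner*, are new. In a tree of $z_i$, the arc incident to a leaf $u$ has length

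- $d+1$, if $i=0$;
- $i$, if $i\ge1$ and $u_i=1$;
- $2d+2$, if $i\ge1$ and $u_i=0$.

All other arcs have length 1. The shortest path from $a\in A$ to $b\in B$ passes through $z_0$ if the vectors are orthogonal. Otherwise it passes through $z_i$ for the least $i$ with $a_i=b_i=1$. Every other pair is joined by at most one path. Hence shortest paths are unique, and
$$c(z_i)=(2N-1)^2-N^2+|\{(a,b)\in A\times B: z_i\in P_{ab}\}|.$$

Add a disjoint copy of this construction for lists with exactly one orthogonal pair, and let $z_0'$ be its copy of $z_0$. For example, let these lists start with two distinct unit vectors and continue with all-ones vectors. The resulting graph has $n=O(Nd)$ and $\Delta=O(d)$.

Every center has count at least $(3-o(1))N^2$. An inner vertex has count at most $(N-1)(2N+\log_2N)$, and a leaf has count $O(Nd)$. No path contains two centers. So TDc picks the centers first, in nonincreasing order of their initial counts. It picks $z_0$ before $z_0'$ exactly when the input has an orthogonal pair.

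It remains to bound $M$. Once the centers are picked, every leaf has count at most $K=1+(d+1)\log_2N$. Consider a subtree of $2^k-1$ unpicked vertices whose root has a picked parent. An inner vertex at depth $j$ in this subtree has count $(j+1)(2^{k-j}-1)$, which is strictly largest at $j=0$. By induction, as long as some count exceeds $K$, TDc picks only inner vertices whose proper ancestors are already picked.

During this time, a label receives only centers and ancestors in the binary trees, so it has $O(d\log N)$ hubs. Afterwards every $T_v$ and $I_v$ has at most $K$ vertices, so each label receives at most $K$ more hubs. Thus $M=O(d\log N)$, and an algorithm as in (a) would refute the hypothesis.

(b) Fix an integer $\alpha\ge\max\{2,1/(1-\varepsilon)\}$. Every picked vertex has at least $1/\alpha$ times the maximum score. Let
$$K=16\alpha^3,\qquad R=\lceil\sqrt{8\alpha NK}\,\rceil,\qquad S=NK+R+1.$$

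Append the coordinates $(1,0)$ to each vector of $A$ and $(0,1)$ to each vector of $B$. Add $R$ *dummy* vectors $(0,\dots,0,0,1)$ to $A$ and $R$ dummy vectors $(0,\dots,0,1,0)$ to $B$. The only new orthogonal pairs are the $R^2$ pairs of dummies.

Create a vertex for each list entry, and vertices $g,g',z_1,\dots,z_{d+2}$. For all $a\in A$ and $b\in B$, add arcs $(a,g)$ and $(g,b)$ of length $d+3$. Add an arc $(a,z_i)$ of length $i$ if $a_i=1$, and an arc $(z_i,b)$ of length $i$ if $b_i=1$. An *in-leaf* or *out-leaf* of $v$ is a new vertex joined by a unit arc to or from $v$, respectively. Attach leaves as follows:

- $K-1$ in-leaves to each original vector of $A$;
- $K-1$ out-leaves to each original vector of $B$;
- $2\alpha S$ leaves of each kind to each $z_i$;
- $14\alpha^2-1$ leaves of each kind to $g'$.

The graph has $m=O(Nd)$ arcs and unique shortest paths. The path $P_{ab}$ passes through $g$ exactly when $a$ and $b$ are orthogonal. The score of $g'$ is $7\alpha^2$.

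Since $c(v)\le|I_v||T_v|$, every score is less than $\min\{|I_v|,|T_v|\}$. So all vertices other than the $z_i$ have score below $S$. As long as only vertices $z_j$ have been picked, an uncovered path that ends at $z_i$ extends to each of its out-leaves, and symmetrically for in-leaves. Hence an unpicked $z_i$ has $c(z_i)\ge2\alpha S\max\{|I_{z_i}|,|T_{z_i}|\}$ and score at least $\alpha S$. The first $d+2$ picks are therefore the $z_i$. Consider the state after these picks.

Suppose an original vector $a$ has an orthogonal partner. Then $|I_a|=K$, $|T_a|\ge K$, and $c(a)=K|T_a|$. The score of $a$ is at least $K/2=8\alpha^3$, so the next pick is not $g'$.

Suppose instead that the input has no orthogonal pair. The score of $g$ is
$$\frac{2S-1+R^2}{2S}=4\alpha+1+o(1),$$
which lies in $[4\alpha,6\alpha]$. Every unpicked vertex other than $g$ and $g'$ has $\min\{|I_v|,|T_v|\}\le2$, and hence score below 2. So the next two picks are $g'$ and $g$, in that order. After them, every tree has at most $K$ vertices. Thus $M\le d+4+K$ for every valid output.

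Run the supposed algorithm for the time allowed when $M=d+4+K$. Report that there is no orthogonal pair exactly when it halts with $g'$ in position $d+3$. This decides OV with bounded error in $N^{2-\delta}d^{O(1)}$ time. □

## 7 Conclusion

On sparse graphs with unique shortest paths and small labels, neither top-down rule needs quadratic space. Under the OV hypothesis both need essentially quadratic time, but for TDc an arbitrarily small constant slack removes this obstacle.

Several questions remain. Can the factor $h$ be removed from the space bound of Theorem 1? Can the time bound of Theorem 2 be reduced to $\tilde O(mM^2)$ for fixed $\varepsilon$ and arbitrary degrees? Our lower bound for TDwc uses vertices of high degree, so the bounded-degree case is open. Finally, we have not implemented these algorithms, and it would be useful to learn whether sampling in both directions also improves the heuristic of [9].

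## References

1. A. Abboud, F. Grandoni, and V. Vassilevska Williams. Subcubic Equivalences Between Graph Centrality Problems, APSP and Diameter. In *SODA*, 2015.
2. I. Abraham, D. Delling, A. V. Goldberg, and R. F. Werneck. Hierarchical Hub Labelings for Shortest Paths. In *ESA*, 2012.
3. T. Akiba, Y. Iwata, and Y. Yoshida. Fast Exact Shortest-Path Distance Queries on Large Networks by Pruned Landmark Labeling. In *SIGMOD*, 2013.
4. H. Angelidakis, Y. Makarychev, and V. Oparin. Algorithmic and Hardness Results for the Hub Labeling Problem. In *SODA*, 2017. arXiv:1611.06605.
5. M. Babenko, A. V. Goldberg, H. Kaplan, R. Savchenko, and M. Weller. On the Complexity of Hub Labeling. In *MFCS*, 2015. arXiv:1501.02492.
6. B. Berger, J. Rompel, and P. W. Shor. Efficient NC Algorithms for Set Cover with Applications to Learning and Geometry. *J. Comput. Syst. Sci.*, 49, 1994.
7. G. E. Blelloch, R. Peng, and K. Tangwongsan. Linear-Work Greedy Parallel Approximate Set Cover and Variants. In *SPAA*, pp. 23–32, 2011.
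8. E. Cohen, E. Halperin, H. Kaplan, and U. Zwick. Reachability and Distance Queries via 2-Hop Labels. *SIAM J. Comput.*, 32, 2003.
9. D. Delling, A. V. Goldberg, T. Pajor, and R. F. Werneck. Robust Exact Distance Queries on Massive Networks. MSR-TR-2014-12, Microsoft Research, 2014.
10. D. Delling, A. V. Goldberg, R. Savchenko, and R. F. Werneck. Hub Labels: Theory and Practice. In *SEA*, 2014.
11. M. L. Fredman and R. E. Tarjan. Fibonacci Heaps and Their Uses in Improved Network Optimization Algorithms. *J. ACM*, 34:596–615, 1987.
12. C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. Distance Labeling in Graphs. *J. Algorithms*, 53:85–112, 2004.
13. J. M. Klusowski and Y. Wu. Counting Motifs with Graph Sampling. In *COLT*, 2018. arXiv:1802.07773.
14. L. Roditty and V. Vassilevska Williams. Fast Approximation Algorithms for the Diameter and Radius of Sparse Graphs. In *STOC*, 2013.
15. R. Williams. A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications. *Theoret. Comput. Sci.*, 348, 2005.
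16. Y. Yoshida. Almost Linear-Time Algorithms for Adaptive Betweenness Centrality Using Hypergraph Sketches. In *KDD*, 2014.
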